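# Uniqueness and nonuniqueness of invariant states of stable linear quantum stochastic systems under large Weyl perturbations of the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an open quantum harmonic oscillator with a Hurwitz dynamics matrix keeps a unique invariant state under a Hamiltonian perturbation of arbitrary size. The perturbation is a superposition of Weyl operators whose strength measure has an exponential moment. The coupling operators remain linear and may act on just one of many modes, at zero temperature. We prove uniqueness and exponential trace-norm relaxation of finite-energy states for three classes of perturbations: trigonometric polynomials, $L^p$ potentials ($p<\infty$) in commuting variables, and potentials without decay in mechanical networks with real coupling directions. For nonconstant perturbations in these classes, the invariant state has infinite rank. For smooth, exponentially decaying strength functions of all the system variables, we obtain an exact criterion: uniqueness survives every such perturbation if and only if the Lindblad operators have a common kernel of dimension at most one. Otherwise, decoherence-free subspaces of any finite dimension can be created.

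**Keywords:** quantum stochastic system, invariant state, Weyl quantization, ergodicity, degenerate noise.

**MSC codes:** 81S22, 81S25, 81S30, 47D07, 35S05.

## 1 Introduction

A quantum state can be prepared by coupling a system to external fields and waiting. This works when the resulting dynamics have a single invariant state which attracts all others. For an open quantum harmonic oscillator (OQHO), with a quadratic Hamiltonian and linear coupling operators, it is enough that the dynamics matrix be Hurwitz. The fields need not touch every mode, since the Hamiltonian can carry the dissipation to the remaining ones.

Nonlinearities enter such a device either as imperfections or as a means of producing non-Gaussian states. Vladimirov, Petersen and James [1], building on [2, 3], model them by superpositions of Weyl operators and compute the first-order response of the invariant state. Their analysis is infinitesimal. It leaves open whether, at a finite perturbation strength, the system still has a unique invariant state and relaxes to it.

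The closest earlier results concern small perturbations or direct damping of every mode. Maassen [4] treated weak potentials of Weyl type in a quantum Langevin equation. For the quantum Fokker–Planck equation, where all modes are damped, Arnold, Fagnola and Neumann [5] allowed large subquadratic potentials without a convergence rate, and Arnold et al. [6] obtained a rate for small ones. Kuo et al. [7] prove stability under weak Kerr terms and construct special Hamiltonians with a unique invariant state under partial damping. The Gaussian case is well understood [8, 9]. In particular, Fagnola and Girotti [9] show that controllability does not imply irreducibility. A stable oscillator can thus have a nonfaithful invariant state, which rules out the usual commutant criterion [10].

The present paper allows large perturbations and partial damping together. Throughout, the dynamics matrix is Hurwitz, only the Hamiltonian is perturbed, and the strength measure has an exponential moment. We prove exponential ergodicity, at every strength, for

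* trigonometric polynomials in arbitrary system variables, such as the cosine terms of Josephson circuits (Theorem 1(a));
* functions of the positions in mechanical networks with real coupling directions (Theorem 1(b));
* $L^p$ functions, $p<\infty$, of commuting variables in any OQHO (Theorem 2). This includes the multi-well potentials of [1].

Stability alone does not suffice for all Weyl perturbations. Theorem 3 identifies exactly the oscillators whose uniqueness can be destroyed by a smooth, exponentially decaying strength function of all the variables. They are those whose Lindblad operators span the annihilation operators of a proper subset of the modes.

Several ingredients are borrowed. The description of supports follows Fagnola and Rebolledo [11], and the use of iterated commutators on smooth vectors follows [9]. Reduction to orthogonal supports and Hamiltonian compensation are familiar in finite dimensions [12, 13]. Section 3 is a quasi-compactness argument of a standard type, and the first estimate of Section 6 resembles the asymptotic strong Feller bound of [14]. The main new step is to show that a conserved observable is almost constant at phase-space infinity, and that two invariant supports would force it to take two different values there.

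Section 2 sets up the model. Section 3 reduces exponential ergodicity to uniqueness. Section 4 attaches an operator algebra to the invariant states, and Section 5 applies it to trigonometric perturbations and mechanical networks. Section 6 estimates conserved observables. Section 7 treats potentials, and Section 8 proves the criterion. Section 9 gives examples, and Section 10 lists remaining questions.

## 2 Quantum stochastic dynamics and Weyl variations

Let $X$ be a vector of $n$ system variables with $[X,X^{\rm T}]=2i\Theta$ and $\det\Theta\ne0$, in the Schrödinger representation on $\mathcal H=L^2(\mathbb R^{n/2})$. A real linear passage from $X$ to positions $q_j$ and momenta $p_j$ is called a choice of *canonical coordinates*. It is implemented by a unitary which preserves the Schwartz space $\mathcal S$ [15]. We write $a_j=(q_j+ip_j)/\sqrt2$. The Weyl operators $\mathcal W_w=e^{iw^{\rm T}X}$ satisfy
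$$
[\ell^{\rm T}X,\mathcal W_w]=\zeta_\ell(w)\mathcal W_w,\qquad \zeta_\ell(w):=-2\ell^{\rm T}\Theta w,\qquad \ell\in\mathbb C^n,\ w\in\mathbb R^n. \tag{1}
$$

As in [1], the nominal OQHO has the Hamiltonian $\frac12X^{\rm T}RX$ and the coupling operators $h=MX$. Here $R$ is real symmetric, $M\in\mathbb R^{m\times n}$, and $m$ is even. The system obeys $dX=AX\,dt+B\,dW$ with vacuum input fields, where
$$
A=2\Theta(R+M^{\rm T}JM),\qquad B=2\Theta M^{\rm T},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes I_{m/2}.
$$
In terms of the Lindblad operators $L_k:=h_k+ih_{k+m/2}=:\ell_k^{\rm T}X$, $1\le k\le m/2$, its generator is
$$
\mathcal L_0(\xi)=G_0^\dagger\xi+\xi G_0+\sum_kL_k^\dagger\xi L_k,\qquad G_0:=-\tfrac i2X^{\rm T}RX-\tfrac12\sum_kL_k^\dagger L_k, \tag{2}
$$
so that $\mathcal L_0(X)=AX$. The corresponding quantum Markov semigroup is given by [1, Section 4]
$$
T_t^0(\mathcal W_u)=e^{-\frac12u^{\rm T}\Sigma(t)u}\,\mathcal W_{e^{tA^{\rm T}}u},\qquad \Sigma(t)=\int_0^te^{sA}BB^{\rm T}e^{sA^{\rm T}}ds. \tag{3}
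$$

**Standing assumptions.** The matrix $A$ is Hurwitz, so that $\|e^{tA}\|\le Ce^{-\lambda t}$ for some $\lambda>0$. The Hamiltonian is perturbed by a self-adjoint *Weyl variation*
$$
V=\int_{\mathbb R^n}\mathcal W_w\,\mu(dw),\qquad \int e^{\theta|w|}\,|\mu|(dw)<\infty\quad\text{for some }\theta>0, \tag{4}
$$
where $\mu$ is a complex measure. Positive constants $C,c$ may depend on the system and change between occurrences.

Adding the bounded map $-i[V,\cdot]$ to the generator of the predual semigroup $T^0_{t*}$ gives a completely positive trace-preserving semigroup $T_{t*}$, with dual $T_t$. By (3), operators with Schwartz kernels lie in the domain of its generator, which acts on them as
$$
\rho\mapsto G\rho+\rho G^\dagger+\sum_kL_k\rho L_k^\dagger,\qquad G:=G_0-iV. \tag{5}
$$

Put $\Lambda:=I+X^{\rm T}X$. The system is called *exponentially ergodic* if it has a unique invariant state $\rho_*$ and there are $C,\gamma>0$ such that, for every state $\rho$,
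$$
\|T_{t*}\rho-\rho_*\|_1\le Ce^{-\gamma t}\,{\rm Tr}(\rho\Lambda). \tag{6}
$$
By density, states of infinite energy then also converge to $\rho_*$.

## 3 Moment bounds and relaxation dynamics

**Lemma 1.** There are $C,r>0$ such that, for all states $\rho$, all $t\ge0$ and all real $v$ with $|v|\le r$,
$$
{\rm Tr}\big(T_{t*}(\rho)e^{v^{\rm T}X}\big)\le C\,{\rm Tr}\big(\rho e^{v_t^{\rm T}X}\big),\qquad {\rm Tr}\big(T_{t*}(\rho)\Lambda\big)\le{\rm Tr}(\rho\Lambda_t), \tag{7}
$$
where $v_t:=e^{tA^{\rm T}}v$ and $\Lambda_t:=C(I+e^{-2\lambda t}\Lambda)$. □

*Proof.* We use the Trotter product formula, alternating $T^0_{\tau*}$ with conjugation by $e^{-i\tau V}$. By (3), the law of $v^{\rm T}X$ after a Gaussian step is the previous law of $v_\tau^{\rm T}X$, convolved with a centred normal law of variance $v^{\rm T}\Sigma(\tau)v$.

By (1) and (4), for small $v$ the operator $e^{v^{\rm T}X/2}Ve^{-v^{\rm T}X/2}$ differs from the self-adjoint $V$ by at most $C|v|$ in norm. A unitary step therefore multiplies ${\rm Tr}(\rho e^{v^{\rm T}X})$ by at most $e^{C\tau|v|}$. Since $\|[v^{\rm T}X,V]\|\le C|v|$, it also increases $N(\rho,v):=({\rm Tr}\,\rho(v^{\rm T}X)^2)^{1/2}$ by at most $C\tau|v|$.

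Now iterate, using the boundedness of $\Sigma(t)$ and the bound $\int_0^\infty|v_s|ds\le C|v|$. Expectations of positive operators are lower semicontinuous in trace norm, so the estimates survive the Trotter limit. This gives the first inequality in (7), and also $N(T_{t*}\rho,v)\le N(\rho,v_t)+C|v|$. Squaring and summing over a basis gives the second. ∎

Let $\mathfrak B$ be the Banach space of trace-class operators with finite norm $\|\sigma\|_{\mathfrak B}:=\|\Lambda^{1/2}\sigma\Lambda^{1/2}\|_1$.

**Lemma 2.**

1. The averages $\frac1\tau\int_0^\tau T_{t*}dt$ converge strongly on the trace class to a finite-rank projection $\mathsf E$. Invariant states exist, and each satisfies ${\rm Tr}(\rho e^{v^{\rm T}X})\le C$ for $|v|\le r$.
2. If the invariant state is unique, the system is exponentially ergodic.
3. If it is unique for each variation $\epsilon V$, $\epsilon\in\mathbb R$, then it is a real analytic function of $\epsilon\in\mathbb R$ in trace norm. □

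*Proof.* 1. For Hermitian $\sigma$, split $\Lambda_t^{1/2}\sigma\Lambda_t^{1/2}$ into positive and negative parts and apply (7). For general $\sigma$ this yields
$$
\|T_{t*}\sigma\|_{\mathfrak B}\le2\|\Lambda_t^{1/2}\sigma\Lambda_t^{1/2}\|_1 .
$$
Thus $T_{t*}$ is uniformly bounded on $\mathfrak B$. Let $Q$ be the finite-rank spectral projection of $\Lambda$ for $[1,e^{2\lambda t}]$. Since $\|\Lambda_t^{1/2}\Lambda^{-1/2}(I-Q)\|\le Ce^{-\lambda t}$, we have
$$
\|T_{t*}(\sigma-Q\sigma Q)\|_{\mathfrak B}\le Ce^{-\lambda t}\|\sigma\|_{\mathfrak B}.
$$
Hence, for large $t$, the essential spectral radius of $T_{t*}$ is less than one. The spectral subspace for the unit circle is finite-dimensional, and the bounded semigroup is diagonalizable on it. Consequently, in the operator norm on $\mathfrak B$,
$$
T_{t*}=\sum_{\omega\in\Omega}e^{i\omega t}\mathsf E_\omega+O(e^{-\gamma t}), \tag{8}
$$
with a finite set $\Omega\subset\mathbb R$ and nonzero finite-rank projections $\mathsf E_\omega$.

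Each $\mathsf E_\omega$ is a time average of $e^{-i\omega t}T_{t*}$, so it extends to a trace-norm contraction. Trace preservation gives $0\in\Omega$, and $\mathsf E:=\mathsf E_0$ maps states to invariant states. If $\rho$ has exponential moments, (7) gives the stated bound for $\mathsf E\rho$. Density and lower semicontinuity extend it to all invariant states.

2. Here $\mathsf E=\rho_*{\rm Tr}(\cdot)$, and we must exclude $0\ne\omega\in\Omega$. Such an $\omega$ gives a bounded operator $U\neq0$ in the range of $\mathsf E_\omega^*$, with $T_tU=e^{i\omega t}U$.

Let $\Pi$ be the support projection of $\rho_*$. Since ${\rm Tr}\,\rho_*T_t(I-\Pi)=0$, states supported in $\Pi\mathcal H$ stay there. So $T_t^\Pi:=\Pi T_t(\cdot)\Pi$ is a quantum Markov semigroup on $\Pi\mathcal H$, and $U_1:=\Pi U\Pi$ satisfies $T^\Pi_tU_1=e^{i\omega t}U_1$. If $U_1$ were zero, every state would obey
$$
|{\rm Tr}(\rho U)|^2\le4\|U\|^2\,{\rm Tr}\big(T_{t*}(\rho)(I-\Pi)\big).
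$$
The time average of the right side tends to zero, which would force $U=0$. Hence $U_1\ne0$.

By the Schwarz inequality, $T_t^\Pi(U_1^\dagger U_1)-U_1^\dagger U_1\ge0$. Its mean in the faithful state $\rho_*$ is zero, so it vanishes. Time averaging shows that $U_1^\dagger U_1$ is scalar, so all powers $U_1^k$ are nonzero. Equality in the Schwarz inequality also implies $T_t^\Pi(\xi U_1)=T_t^\Pi(\xi)T_t^\Pi(U_1)$ for all $\xi$ [16]. Thus $T_t^\Pi U_1^k=e^{ik\omega t}U_1^k$.

Pair this with the operators $|f\rangle\langle g|\in\mathfrak B$ formed from eigenvectors of $\rho_*$ in $\Pi\mathcal H$. Then (8) gives $k\omega\in\Omega$ for all $k\ge1$, a contradiction.

3. The commutators $[X_j,V]$ are bounded, so $[V,\cdot]$ is bounded on $\mathfrak B$. The Dyson series makes $T_{1*}$ an entire function of $\epsilon$. For real $\epsilon$, its eigenvalue $1$ is simple and isolated by part 2. The corresponding Riesz projection is therefore analytic. ∎

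## 4 Supports of invariant states

Define a complex matrix $\mathbf A$ by $[\ell^{\rm T}X,G_0]=(\mathbf A\ell)^{\rm T}X$. Let $Z\subset\mathbb C^n$ be the smallest $\mathbf A$-invariant subspace containing all $\ell_k$. The next lemma is a form of the Gaussian structure theory of [8, 9], proved here for completeness.

**Lemma 3.**

1. If a linear space of operators $\ell^{\rm T}X$ annihilates a nonzero $f\in\mathcal S$, then it equals ${\rm span}\{a_1,\dots,a_r\}$ in suitable canonical coordinates.
2. In suitable canonical coordinates, $\{\ell^{\rm T}X:\ell\in Z\}={\rm span}\{a_j\ (j\le r),\ q_j,p_j\ (j>r)\}$ for some $0\le r\le n/2$. In particular, $Z+\overline Z=\mathbb C^n$. □

*Proof.* 1. Commutators of these operators are scalars which annihilate $f$, so they vanish. For a nonzero $\xi$ in the space, $[\xi,\xi^\dagger]\|f\|^2=\|\xi^\dagger f\|^2$. This is positive, because a nonzero real combination of the $X_j$ has no eigenvectors. Choose a basis orthonormal for this Hermitian form and complete it to canonical coordinates.

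2. Let $\mathcal K:=\{z:z^{\rm T}\Theta Z=0\}$. It is $\mathbf A$-invariant by the Jacobi identity. For $z\in\mathcal K$, the operator $\xi=z^{\rm T}X$ commutes with every $L_k$. Using $G_0+G_0^\dagger=-\sum L_k^\dagger L_k$ in (2), we obtain
$$
\mathcal L_0(\xi)=[\xi,G_0],\qquad \mathcal L_0(\xi^\dagger\xi)=\mathcal L_0(\xi)^\dagger\xi+\xi^\dagger\mathcal L_0(\xi).
$$
The first identity says that $\mathbf A=A^{\rm T}$ on $\mathcal K$. Let $\rho_0$ be the nominal invariant Gaussian state, and put $\xi_t:=(e^{tA^{\rm T}}z)^{\rm T}X$. By the second identity, ${\rm Tr}(\rho_0\xi_t^\dagger\xi_t)$ is constant. It tends to zero, so $\xi\rho_0=0$.

Part 1 now applies to $\mathcal K$, and $Z$ corresponds to the linear operators commuting with $a_1,\dots,a_r$. ∎

Let $\rho$ be an invariant state of the perturbed system. By Lemma 2, $\rho^{1/2}$ maps $\mathcal H$ continuously into $\mathcal S$, and by duality it maps $\mathcal S'$ into $\mathcal H$. So $\rho$ has a Schwartz kernel.

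An *eigenvector* of $\rho$ will mean one with a nonzero eigenvalue. For such a vector $f$ and real $u$, the exponential moments make $z\mapsto e^{izu^{\rm T}X}f$ holomorphic in a strip around $\mathbb R$. Define
$$
D_\rho:=\{f\in\mathcal S:\ \langle F,f\rangle=0\ \text{ for all }F\in\mathcal S'\text{ with }\rho F=0\}.
$$
This space contains the range of $\rho$ and is contained in its support. Let $\mathfrak A$ be the algebra of continuous operators on $\mathcal S$ which preserve $D_\rho$ for every invariant $\rho$. Put $Z_V:=\{\ell\in\mathbb C^n:\ell^{\rm T}X\in\mathfrak A\}$.

**Lemma 4.**

1. The algebra $\mathfrak A$ contains $G$, all $L_k$, and the operators
$$
V_{\ell,j}:=\int\zeta_\ell(w)^j\,\mathcal W_w\,\mu(dw)\qquad\text{for }\ell\in Z_V,\ j\ge2. \tag{9}
$$
2. If $V_{\ell,1}\in\mathfrak A$ for all $\ell\in Z_V$, then $Z\subset Z_V$.
3. If $V$ is not scalar, then $V_{\ell,2}$ is not scalar for some $\ell\in Z_V$. □

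*Proof.* 1. The expression (5) vanishes at an invariant $\rho$. If $\rho F=0$, its quadratic form at $F$ equals $\sum_k\|\rho^{1/2}L_k^\dagger F\|^2$. Hence $\rho L_k^\dagger F=0$. Applying (5) to $F$ then gives $\rho G^\dagger F=0$. So $L_k,G\in\mathfrak A$.

For $j\geq2$, the $j$-fold commutator of $\ell^{\rm T}X$ with $G_0$ is scalar, while that with $V$ is $V_{\ell,j}$. This proves (9).

2. Since $[\ell^{\rm T}X,G]=(\mathbf A\ell)^{\rm T}X-iV_{\ell,1}$, the space $Z_V$ is $\mathbf A$-invariant.

3. The measure $\zeta_\ell^2\mu$ has no atom at $0$. So if every $V_{\ell,2}$ is scalar, then $\zeta_\ell=0$ holds $|\mu|$-almost everywhere for each $\ell\in Z_V$. By part 2 this holds for each $\ell\in Z$. Since $Z+\overline Z=\mathbb C^n$, the measure $\mu$ is concentrated at $0$. ∎

**Lemma 5.** Suppose the invariant state is not unique. Then there are invariant states $\rho_1,\rho_2$ with orthogonal support projections $\Pi_1,\Pi_2$, and an operator $0\le Y\le I$, such that
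$$
T_tY=Y,\qquad Y\Pi_1=\Pi_1,\qquad Y\Pi_2=0. \tag{10}
$$
Moreover, $Z_V+\overline{Z_V}\ne\mathbb C^n$. □

*Proof.* Let $\sigma_+-\sigma_-$ be the Jordan decomposition of the difference of two distinct invariant states. Then $T_{t*}\sigma_+-T_{t*}\sigma_-$ is another decomposition into positive operators with the same, minimal, traces. So $T_{t*}\sigma_\pm=\sigma_\pm$, and normalization gives $\rho_1,\rho_2$. The operator $Y:=\mathsf E^*\Pi_1$ satisfies ${\rm Tr}(\rho_1Y)=1$ and ${\rm Tr}(\rho_2Y)=0$, which implies (10).

Suppose $Z_V+\overline{Z_V}=\mathbb C^n$. After reordering, every polynomial in $X$ is a sum of products $\xi^\dagger\eta$ with $\xi,\eta\in\mathfrak A$. For eigenvectors $f$ of $\rho_1$ and $g$ of $\rho_2$, we have $\langle\xi f,\eta g\rangle=0$. So all derivatives of the analytic function $s\mapsto\langle f,\mathcal W_{su}g\rangle$ vanish at $0$. Thus $\langle f,\mathcal W_ug\rangle=0$ for all $u$, which contradicts the irreducibility of the Weyl operators. ∎

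## 5 Trigonometric variations and mechanical networks

We call the OQHO a *mechanical network with real coupling directions* if the following hold. The vector $X$ is $(q,p)$, and $R$ is block diagonal for this splitting. Also, $L_k=\alpha_k^{\rm T}q+\beta_k^{\rm T}p$, where each of $\alpha_k,\beta_k$ is a complex multiple of a real vector. The last condition holds whenever each $L_k$ acts on a single mode.

**Theorem 1.** Suppose $A$ is Hurwitz, $V$ satisfies (4), and one of the following holds:

(a) $\mu$ has finite support;

(b) the OQHO is a mechanical network with real coupling directions, and $V$ is a function of $q$.

Then the system is exponentially ergodic. If $V$ is not scalar, the invariant state has infinite rank. □

*Proof.* By Lemmas 2, 3 and 5, ergodicity follows once $Z\subset Z_V$.

(a) Given $\ell\in Z_V$, there is a polynomial divisible by $z^2$ which equals $z$ on the finite set $\zeta_\ell({\rm supp}\,\mu)$. Thus $V_{\ell,1}$ is a combination of the operators (9), and Lemma 4(2) applies.

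(b) The Hamiltonian contributes the real matrix $\mathbf H:=(2\Theta R)^{\rm T}$ to $\mathbf A$. The range of $\mathbf A-\mathbf H$ lies in the span of the $\ell_k$ and $\overline{\ell_k}$. By induction, $\mathbf A^j\ell_k-\mathbf H^j\ell_k$ lies in the span of the vectors $\mathbf A^i\ell_{k'}$, $i<j$, and their conjugates. The matrix $\mathbf H$ is block antidiagonal, so the momentum part of $\mathbf H^j\ell_k$ is a complex multiple of a real vector.

List the vectors $\mathbf A^j\ell_k$ as $z_1,z_2,\dots$ in order of increasing $j$. Let $\mu_r$ be the restriction of $\mu$ to $\{\zeta_{z_1}=\dots=\zeta_{z_r}=0\}$, and let $V^{(r)}$ be the corresponding variation. We show by induction that $z_1,\dots,z_r\in Z_V$ and $G_0-iV^{(r)}\in\mathfrak A$. This is true for $r=0$.

Assume it for $r$. For $i\le r$, the operator $z_i^{\rm T}X$ commutes with $V^{(r)}$, so $\mathbf Az_i\in Z_V$. Hence $z_{r+1}\in Z_V$. By the first paragraph, on ${\rm supp}\,\mu_r$ the function $\zeta_{z_{r+1}}$ is a nonzero complex multiple of a real linear function $\zeta$, which may vanish identically.

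As in (9), we have $\int\zeta^j\mathcal W_w\,d\mu_r\in\mathfrak A$ for $j\ge2$. If $\rho F=0$ and $f\in D_\rho$, the real analytic function
$$
s\mapsto\int\big(1-\cos s\zeta(w)\big)\langle F,\mathcal W_wf\rangle\,\mu_r(dw)
$$
therefore has zero Taylor series at $0$, and vanishes on $\mathbb R$. Its mean over $[0,\tau]$ tends to $\langle F,(V^{(r)}-V^{(r+1)})f\rangle$ as $\tau\to\infty$. So $V^{(r)}-V^{(r+1)}\in\mathfrak A$, which completes the induction.

Finally, if $\rho_*$ had finite rank, every element of $\mathfrak A$ would have an eigenvector in $D_{\rho_*}$. In case (b), Lemma 4(3) supplies a nonconstant real analytic function of $q$, which has none. In case (a), $Z+\overline Z=\mathbb C^n$ lets us choose $\ell\in Z$ with $\zeta_\ell$ injective on ${\rm supp}\,\mu\cup\{0\}$. Interpolation in (9) then gives $\mathcal W_w\in\mathfrak A$ for some $w\ne0$, and this operator has no eigenvectors either. ∎

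## 6 Conserved observables in phase space

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. An *order function* is a positive function with $\mathfrak m(x)\le C\langle x-x'\rangle^N\mathfrak m(x')$ for some $N$. The class $\mathfrak S(\mathfrak m)$ consists of the smooth functions whose derivatives of every order, including zero, are $O(\mathfrak m)$. Let ${\rm Op}$ denote Weyl quantization. We use the following facts [17, Chapters 4 and 8].

* **(W1)** ${\rm Op}\,\mathfrak S(\mathfrak m_1)\cdot{\rm Op}\,\mathfrak S(\mathfrak m_2)\subset{\rm Op}\,\mathfrak S(\mathfrak m_1\mathfrak m_2)$, and operators in ${\rm Op}\,\mathfrak S(1)$ are bounded.
* **(W2)** (Beals) A bounded operator whose iterated commutators with the $X_j$ are all bounded belongs to ${\rm Op}\,\mathfrak S(1)$.
* **(W3)** If $y\in\mathfrak S(1)$, $\nabla y\in\mathfrak S(\mathfrak m_1)$ and $b\in\mathfrak S(\mathfrak m_2)$, then $[{\rm Op}\,y,{\rm Op}\,b]\in{\rm Op}\,\mathfrak S(\mathfrak m_1\mathfrak m_2)$.

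For (W3), put $\mathsf D=\partial_x^{\rm T}\Theta\partial_{x'}$. The symbol of the commutator is the diagonal restriction of $i\int_{-1}^1e^{i\tau\mathsf D}\mathsf D(y\otimes b)\,d\tau$, and the maps $e^{i\tau\mathsf D}$ are uniformly bounded on symbol classes.

We also use the sublevel estimate [18]. If a real function satisfies $|g^{(k)}|\ge b>0$ on an interval, with $k\ge1$, then on that interval
$$
{\rm meas}\{|g|\le\varepsilon\}\le C_k(\varepsilon/b)^{1/k}. \tag{11}
$$

In the next lemma, $S\in\mathbb R^{d\times n}$ has full row rank, and $V$ has the Weyl symbol $\phi(Sx)$. By (4), $\phi$ is real analytic with bounded derivatives of every order. Let $\mathcal O$ be the smallest $A^{\rm T}$-invariant subspace containing the range of $S^{\rm T}$. Denote by $x_{\mathcal O}$ the orthogonal projection of $x$ onto $\mathcal O$.

**Lemma 6.** Suppose $Y$ is bounded and $T_tY=Y$ for all $t$. Then $Y={\rm Op}\,y$ with $y\in\mathfrak S(1)$, and:

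1. $y$ depends only on $x_{\mathcal O}$;
2. if $[V,Y]=0$, then $Y$ is scalar;
3. if $\phi\in L^p(\mathbb R^d)$ with $p<\infty$, then $\nabla y\in\mathfrak S(\langle x_{\mathcal O}\rangle^{-\delta})$ for some $\delta>0$. □

*Proof.* For $x=-2\Theta u$, the automorphism $\alpha_x(\xi):=\mathcal W_u^\dagger\xi\mathcal W_u$ translates symbols by $x$. Put $x_s:=e^{sA}x$. By (3), $\alpha_xT^0_t=T_t^0\alpha_{x_t}$. So the Dyson series of $\alpha_xT_t\alpha_{-x_t}$ is that of $T_t$ with $V$ replaced by $\alpha_{x_s}V$. Duhamel's formula gives
$$
\alpha_xT_t\xi=T_t\alpha_{x_t}\xi+\int_0^tT_s\big(i[\alpha_{x_s}V-V,\ \alpha_{x_s}T_{t-s}\xi]\big)\,ds. \tag{12}
$$

Let $\xi$ be a finite combination of Weyl operators. The same series shows that $\alpha_xT_t\xi$ is norm-smooth in $x$. Let $b_k$ be the supremum over $t$ of the norm of its $k$th derivative at $x=0$. When (12) is differentiated at $0$, each integrand contains a derivative of $\alpha_{x_s}V$, and hence a factor $O(e^{-\lambda s})$. So $b_k\le C_k(1+\sum_{j<k}b_j)$, and all $b_k$ are finite.

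These bounds pass to the weak* limit $\mathsf E^*\xi$ of the time averages. The operators $\xi$ are weak* dense, and $\mathsf E^*$ is weak* continuous of finite rank. Hence $Y=\mathsf E^*\xi$ for one such $\xi$, and (W2) gives $y\in\mathfrak S(1)$.

If $x\perp\mathcal O$, then $Sx_s=0$ for all $s$. So (12) yields $\alpha_xY=T_t\alpha_{x_t}Y\to Y$, which proves part 1.

Let $k$ be the symbol of $i[V,Y]$, and let $N_s$ be a centred normal vector with covariance $\Sigma(s)$. By (3) and Duhamel's formula,
$$
y(x)=\mathbf E\,y(x_t+N_t)+\int_0^t\mathbf E\,k(x_s+N_s)\,ds. \tag{13}
$$
The derivatives of the first term vanish as $t\to\infty$. This proves part 2.

For part 3, we may assume $\phi\ne0$. Define the order function
$$
\kappa(q):=\sup_{q'}|\phi(q')|^{1/2}\langle q-q'\rangle^{-1}.
$$
Interpolation between $\phi$ and its bounded higher derivatives on unit balls gives $\phi\in\mathfrak S(\kappa)$.

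Let $s_j$ be the supremum of $|\phi|$ on the unit cube at $j\in\mathbb Z^d$. Since $\phi$ is bounded, Lipschitz and in $L^p$, we have $\sum s_j^{p+d}<\infty$. With $P:=2(p+d)$, the bound $\kappa(j)^P\le C\sum_{j'}s_{j'}^{P/2}\langle j-j'\rangle^{-P}$ gives $\kappa\in\ell^P(\mathbb Z^d)$.

By (W1), $k\in\mathfrak S(\kappa(S\cdot))$. The covariances $\Sigma(s)$ are bounded, so (13) implies, for $|\beta|\ge1$,
$$
|\partial^\beta y(x)|\le C_\beta\int_0^\infty e^{-\lambda s}\kappa(Sx_s)\,ds\le C_\beta'\sum_{j\in\mathbb Z^d}\kappa(j)\nu_j,\qquad \nu_j:=\int_0^\infty e^{-\lambda s}\mathbf 1_{\{|Sx_s-j|\le\sqrt d\}}\,ds .
$$
Since $\sum\nu_j\le C$, Hölder's inequality bounds the last sum by $C\sup_j\nu_j^{1/P}$. It remains to show that $\nu_j\le C|x_{\mathcal O}|^{-\delta'}$ for some $\delta'>0$.

Consider the finite-dimensional space of functions $g(s)=Se^{sA}x-q$, with $x\in\mathbb R^n$ and $q\in\mathbb R^d$, normed by $\|g\|=\max_{[0,1]}|g|$. As $A$ is Hurwitz, $g=0$ forces $q=0$ and $x_{\mathcal O}=0$. So $\|g\|\ge c|x_{\mathcal O}|$. The unit shift is invertible on this space, so $\|g(\cdot+l)\|\ge e^{-Kl}\|g\|$ for some $K>0$ and all integers $l\ge0$.

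All these functions solve one linear differential equation of order $n+1$. Hence, on $[0,1]$, we have $\max_{i\le n}|g^{(i)}(s)|\ge c\|g\|$, and the derivatives up to order $n+1$ are $O(\|g\|)$. Split $[0,1]$ into a fixed number of short intervals and apply (11) to one component on each. This gives
$$
{\rm meas}\{s\in[0,1]:|g(s)|\le\sqrt d\}\le C\|g\|^{-1/n}.
$$
Therefore
$$
\nu_j\le\sum_{l\ge0}e^{-\lambda l}\min\big\{1,\ C(e^{Kl}/|x_{\mathcal O}|)^{1/n}\big\}\le C|x_{\mathcal O}|^{-\delta'}
$$
whenever $0<\delta'\le1/n$ and $K\delta'<\lambda$. ∎

## 7 Variations of the potential energy

**Theorem 2.** Suppose $A$ is Hurwitz and $V=\phi(SX)$ satisfies (4). Suppose also that $S\in\mathbb R^{d\times n}$ has full row rank, $S\Theta S^{\rm T}=0$, and $\phi\in L^p(\mathbb R^d)$ for some $p<\infty$. Then the system is exponentially ergodic. If $\phi\ne0$, the invariant state has infinite rank. □

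*Proof.* The case $\phi=0$ is covered by Theorem 1(a), so let $\phi\ne0$. Choose canonical coordinates in which $SX=q$ consists of the first $d$ positions. Then $\mathcal H=L^2(\mathbb R^d)\otimes\mathcal H'$, where $\mathcal H'=\mathbb C$ if $d=n/2$.

By Lemma 4, $\mathfrak A$ contains a nonzero function $\psi(q)$ which is a linear combination of second derivatives of $\phi$. It is real analytic, and it tends to zero at infinity because $|\psi|\le C\kappa$. It has no eigenvectors, so every invariant state has infinite rank. Normalize it so that $\max|\psi|=|\psi(q_0)|=1$.

Suppose uniqueness fails, and take $\rho_1,\rho_2,Y$ from Lemma 5. We will show that the powers of $\psi$, multiplied by a fixed analytic function, are uniformly smooth in one direction. This will contradict their concentration near the maximum of $|\psi|$.

*Step 1: the direction.* If $S\Theta\mathcal O=0$, the range of $\Theta S^{\rm T}$ is orthogonal to $\mathcal O$. By Lemma 6(1), $Y$ then commutes with all $e^{iw^{\rm T}q}$, and hence with $V$. By Lemma 6(2), it is scalar, contrary to (10).

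So there is $v\in\mathcal O$ with $S\Theta v\ne0$. After scaling,
$$
v^{\rm T}X=-i\partial_\eta+v_1^{\rm T}q+X',
$$
where $\eta\in\mathbb R^d$ is a unit vector and $X'$ is linear in the variables of $\mathcal H'$.

*Step 2: uniform smoothness.* Let $f,g$ be eigenvectors of $\rho_1,\rho_2$. Choose Schwartz vectors $e_1,e_2\in\mathcal H'$ for which
$$
a(q):=\langle e_1,f(q,\cdot)\rangle,\qquad b(q):=\langle e_2,g(q,\cdot)\rangle
$$
are not identically zero. These are Schwartz functions. They are real analytic because $f$ and $g$ have exponential moments in the momenta. In particular, $ab\not\equiv0$.

Fix a unit Schwartz vector $e\in\mathcal H'$, and put
$$
K_1:=b(q)\otimes|e\rangle\langle e_1|,\qquad K_2:=a(q)\otimes|e\rangle\langle e_2|.
$$
Both operators lie in ${\rm Op}\,\mathfrak S(1)$. For every integer $N\ge1$,
$$
H_N:=\psi^Nab\otimes e=K_1\psi^Nf=K_2\psi^Ng.
$$
Since $\psi\in\mathfrak A$, (10) gives $Y\psi^Nf=\psi^Nf$ and $Y\psi^Ng=0$. With ${\rm ad}_Y=[Y,\cdot]$, it follows that
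$$
(I-Y)^kH_N=(-{\rm ad}_Y)^k(K_1)\,\psi^Nf,\qquad Y^kH_N={\rm ad}_Y^k(K_2)\,\psi^Ng .
$$
Choose polynomials with $P_1(z)(1-z)^k+P_2(z)z^k=1$. Then
$$
H_N=P_1(Y)(-{\rm ad}_Y)^k(K_1)\,\psi^Nf+P_2(Y)\,{\rm ad}_Y^k(K_2)\,\psi^Ng .
$$
By Lemma 6(3), (W1) and (W3), the operators applied here to $\psi^Nf$ and $\psi^Ng$ belong to ${\rm Op}\,\mathfrak S(\langle x_{\mathcal O}\rangle^{-k\delta})$. Also $v^{\rm T}x\in\mathfrak S(\langle x_{\mathcal O}\rangle)$ and $|\psi|\le1$. Taking $k\delta\ge j$, we obtain $\|(v^{\rm T}X)^jH_N\|\le C_j$ for all $N$.

The operator $D:=-i\partial_\eta+v_1^{\rm T}q$ commutes with $X'$. Expand $(D+X')^j$ and take the partial inner product with $e$. Induction on $j$ gives $\|D^j(\psi^Nab)\|\le C_j$. Now $\partial_\eta^j$ is a combination of powers of $D$ with polynomial coefficients. So, for any fixed $\chi\in C_c^\infty(\mathbb R^d)$, the functions $u_N:=\chi\psi^Nab$ satisfy
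$$
\sup_N\|\partial_\eta^ju_N\|<\infty\qquad\text{for every }j. \tag{14}
$$

*Step 3: concentration.* The analytic function $\beta:=1-|\psi|^2\ge0$ vanishes at $q_0$ and tends to $1$ along the line $q_0+\mathbb R\eta$. So, for some $r\ge1$, we have $|\partial_\eta^r\beta|\ge c$ on a ball around $q_0$. Take $\chi$ supported in this ball and equal to $1$ near $q_0$.

For large $N$, the Lipschitz continuity of $\psi$ gives $|\psi|^N\ge c$ on the ball of radius $1/N$ around $q_0$. Also, $ab$ vanishes at $q_0$ to at most finite order. Hence $\|u_N\|\ge cN^{-\nu}$ for some $\nu$. Interpolation with (14) gives
$$
\|\partial_\eta u_N\|\le\|u_N\|^{1-1/j}\|\partial^j_\eta u_N\|^{1/j}\le C_jN^{\nu/j}\|u_N\| .
$$

Outside the set $\{\beta\le N^{-1/2}\}$, we have $|\psi|^{2N}\le e^{-\sqrt N}$. By (11), within the ball this set meets each line parallel to $\eta$ in length at most $CN^{-1/(2r)}$. On each such line, $\sup|u_N|^2\le2\int|u_N||\partial_\eta u_N|$. Integrating over the lines yields
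$$
\|u_N\|^2\le Ce^{-\sqrt N}+CN^{-\frac1{2r}}\|u_N\|\|\partial_\eta u_N\|\le Ce^{-\sqrt N}+C_jN^{\frac\nu j-\frac1{2r}}\|u_N\|^2 .
$$
For $j>2r\nu$ and large $N$, this contradicts $\|u_N\|\ge cN^{-\nu}$. So the invariant state is unique, and Lemma 2 completes the proof. ∎

The condition $\int|\Psi(w)|^2e^{\theta|w|^2}dw<\infty$, imposed on strength functions in [1, Section 7], implies (4) by the Cauchy–Schwarz inequality. It implies $\phi\in L^2$ by Plancherel's theorem. Theorem 2 therefore covers every Hamiltonian variation of that class in commuting variables.

The hypotheses of Theorems 1 and 2 are preserved when $V$ is replaced by $\epsilon V$. By Lemma 2(3), the invariant state is thus analytic in $\epsilon$ on the whole real line.

## 8 A criterion for variations in all the system variables

Let $\mathfrak I$ be the set of operators $\int_{\mathbb R^n}\Psi(w)\mathcal W_w\,dw$ such that $\Psi$ is smooth and, for some $\theta>0$, it is $O(e^{-\theta|w|})$ together with each derivative. These operators have Schwartz kernels, so they are trace class. The set $\mathfrak I$ is closed under products, which correspond to twisted convolutions. Integration by parts shows that it is closed under multiplication by $X_j$ on either side. Put
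$$
\mathcal D:=\{f\in\mathcal S:\ L_kf=0\text{ for all }k\}.
$$
By Lemma 3(1), $\mathcal D\ne\{0\}$ exactly when ${\rm span}\{L_k\}={\rm span}\{a_1,\dots,a_r\}$ in some canonical coordinates. In that case, $\dim\mathcal D=1$ if $r=n/2$, and $\dim\mathcal D=\infty$ if $r<n/2$.

**Theorem 3.** Suppose $A$ is Hurwitz. Then the following are equivalent:

(i) $\dim\mathcal D\le1$;

(ii) the invariant state is unique for every self-adjoint $V\in\mathfrak I$;

(iii) the system is exponentially ergodic for every self-adjoint $V\in\mathfrak I$.

If (i) fails, then for every $N$ there is a self-adjoint finite-rank $V\in\mathfrak I$ for which all states on some $N$-dimensional subspace are invariant. Its strength function is a polynomial times a Gaussian. □

*Proof.* Statements (ii) and (iii) are equivalent by Lemma 2.

Suppose $\dim\mathcal D=\infty$. In the coordinates above, let $\Pi$ project onto $N$ number states in $\mathcal D$. With $H:=\frac12X^{\rm T}RX$, set
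$$
V:=\Pi H\Pi-\Pi H-H\Pi .
$$
This operator has a finite matrix in the number basis, so its strength function is a polynomial times a Gaussian. We have $(H+V)\Pi=0$ and $L_k\Pi=0$. By (5), every state on $\Pi\mathcal H$ is invariant.

If $\dim\mathcal D=1$, then the $\ell_k$ and their conjugates span $\mathbb C^n$, and Lemma 5 gives uniqueness.

Now let $\mathcal D=\{0\}$, and suppose $\rho_1,\rho_2,Y$ are as in Lemma 5. We will show that both supports reach the same distant points of phase space.

*Step 1: both supports are infinite-dimensional.* Suppose $D_{\rho_i}$ has finite dimension. The scalar commutators $[L_k,L_{k'}]$ have zero trace on it, so they vanish. The $L_k$ then have a common unit eigenvector, with eigenvalues $\ell_k^{\rm T}x_0$, where $x_0$ is the mean of $X$ in this vector. Displacing it by $-x_0$ produces a nonzero element of $\mathcal D$, a contradiction.

*Step 2: the supports are almost invariant under translations of one mode.* In Lemma 3(2) we must have $r<n/2$, since otherwise the vacuum would lie in $\mathcal D$. So $Z$ contains real vectors $u_1,u_2$ with $[u_1^{\rm T}X,u_2^{\rm T}X]=i$.

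Consider the vectors $\ell$ for which $\ell^{\rm T}X+K\in\mathfrak A$ with some $K\in\mathfrak I$. They form a subspace containing the $\ell_k$. Commutation with $G$ shows that it is $\mathbf A$-invariant, so it contains $Z$.

Fix $u\in\{u_1,u_2\}$ and such an operator $\Xi=u^{\rm T}X+K\in\mathfrak A$. As a bounded perturbation of a self-adjoint operator, $\Xi$ generates a group $e^{is\Xi}=\Gamma(s)\mathcal W_{su}$, where
$$
\Gamma'(s)=i\Gamma(s)\,\mathcal W_{su}K\mathcal W_{su}^\dagger,\qquad\Gamma(0)=I .
$$
By (1), the coefficient extends holomorphically in operator norm to a strip around $\mathbb R$. Hence so does $\Gamma$.

Let $\Pi=\Pi_i$ and $Q=I-\Pi$. For an eigenvector $f$ of $\rho_i$, the function $s\mapsto Qe^{is\Xi}f$ is real analytic. Its derivatives at $0$ are $Q(i\Xi)^kf=0$. Therefore $Qe^{is\Xi}\Pi=0$ for all real $s$, and so
$$
Q\mathcal W_{su}\Pi=-is\,QK\mathcal W_{su}\Pi+O(s^2).
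$$
Together with the adjoint relation at $-s$, this gives the weak derivative
$$
\frac d{ds}\mathcal W_{su}^\dagger\Pi\mathcal W_{su}\Big|_{s=0}=i(QK\Pi-\Pi K^\dagger Q)=:\Delta_u . \tag{15}
$$
The operator $\Delta_u$ is self-adjoint and trace class.

*Step 3: both supports reach the same points.* For $z\in\mathbb R^2$, write $U_z:=\mathcal W_{z_1u_1+z_2u_2}$. For a unit eigenvector $f$ of $\rho_i$, put $F(z):=\|\Pi U_zf\|^2$, so that $F(0)=1$. With $\Delta:=|\Delta_{u_1}|+|\Delta_{u_2}|$, (15) gives
$$
|\nabla F(z)|\le\langle U_zf,\Delta U_zf\rangle .
$$
Moyal's identity for one mode [15] implies $\int|\langle e,U_zf\rangle|^2dz\le2\pi\|e\|^2$ for all $e\in\mathcal H$. Indeed, the integral is $2\pi$ times the squared Hilbert–Schmidt norm of a partial trace of $|f\rangle\langle e|$. Hence
$$
\int_{\mathbb R^2}|\nabla F|\,dz\le2\pi\,{\rm Tr}\,\Delta . \tag{16}
$$

The mean of $F$ over any circle centred at $0$ differs from $1$ by at most $\frac1{2\pi}\int|\nabla F(z)||z|^{-1}dz$. Let $f$ run through an orthonormal sequence of eigenvectors, which exists by Step 1. By (16), the region $|z|>\varrho$ contributes at most ${\rm Tr}\,\Delta/\varrho$. The contribution of $|z|\le\varrho$ tends to zero, by compactness of $\Delta$ and dominated convergence.

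So we can choose eigenvectors $f_1,f_2$ of $\rho_1,\rho_2$ whose functions $F_1,F_2$ have all circular means at least $3/4$. By (16), the sum of their oscillations on the circle $|z|=\varrho$ is integrable in $\varrho$. Hence there are points $z^{(l)}\to\infty$ with
$$
\|\Pi_1U_{z^{(l)}}f_1\|^2\ge\tfrac12,\qquad\|\Pi_2U_{z^{(l)}}f_2\|^2\ge\tfrac12 . \tag{17}
$$

*Step 4: contradiction.* Let $x^{(l)}\to\infty$ be the phase-space translations produced by $U_{z^{(l)}}$. Lemma 6 with $S=I_n$ gives $\nabla y\in\mathfrak S(\langle x\rangle^{-\delta})$. So $y(\cdot+x^{(l)})-y(x^{(l)})\to0$ in $\mathfrak S(\langle x\rangle^{1+\delta})$. Since $f_i\in\mathcal S$, it follows that
$$
\big(Y-y(x^{(l)})\big)U_{z^{(l)}}f_i\to0,\qquad i=1,2 .
$$
Apply $\Pi_i$ and use (10) and (17). For $i=1$ this gives $y(x^{(l)})\to1$, and for $i=2$ it gives $y(x^{(l)})\to0$. This contradiction proves (ii). ∎

## 9 Examples

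**Example 1.** Consider a chain with the Hamiltonian $\frac12(p^{\rm T}p+q^{\rm T}\mathsf Kq)$. Here $\mathsf K$ is positive definite and tridiagonal, with nonzero entries next to the diagonal. Let the only Lindblad operator be $\sqrt{\gamma_0}\,a_1$, describing zero-temperature damping at one end.

The eigenvalues of $\mathsf K$ are simple, and each unit eigenvector has a nonzero first component $c_j$. To first order, damping shifts the corresponding eigenvalues of $A$ by $-\gamma_0c_j^2/2$. So $A$ is Hurwitz for small $\gamma_0>0$.

By Theorem 1(b), the chain is then exponentially ergodic under any potential $V(q)$ satisfying (4). This includes pinning and pair interactions of any size and range. ▲

**Example 2.** Take two modes with the Hamiltonian $g(a_1^\dagger a_2+a_2^\dagger a_1)$ and the single Lindblad operator $\sqrt{\gamma_0}\,a_1$, where $g,\gamma_0>0$. The eigenvalues of $A$ solve $z^2+\gamma_0z/2+g^2=0$, so $A$ is Hurwitz.

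Any finite sum of terms $E_j\cos(w_j^{\rm T}X+\varphi_j)$ preserves exponential ergodicity, by Theorem 1(a). So does any finite sum of Gaussian wells in $q$, by Theorem 2. If such a sum is nonconstant, the invariant state is not pure.

In contrast, the Weyl variation
$$
V=-g\big(|1,0\rangle\langle0,1|+|0,1\rangle\langle1,0|\big)\in\mathfrak I
$$
makes every state on ${\rm span}\{|0,0\rangle,|0,1\rangle\}$ invariant. Now add thermal noise $\sqrt{\gamma_1}\,a_1^\dagger$ with $0<\gamma_1<\gamma_0$. Then $A$ stays Hurwitz and $\mathcal D=\{0\}$. By Theorem 3, this restores exponential ergodicity for every self-adjoint $V\in\mathfrak I$, however small $\gamma_1$ is. ▲

## 10 Conclusion

For the trigonometric and potential variations of Theorems 1 and 2, the Hurwitz property guarantees a unique, exponentially attracting invariant state at every perturbation strength. This state depends analytically on the strength, and it is never pure for a nonconstant variation. For variations in $\mathfrak I$, uniqueness can be lost exactly when the dissipation consists of zero-temperature loss on a proper subset of the modes.

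Three questions remain open. The proofs give no explicit relaxation rate. General potentials without decay are covered only for mechanical networks with real coupling directions. Weyl variations of the coupling operators, which [1] also considers, are not treated here.
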